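# Identification with a Shared Quantum State over MIMO Gaussian Channels: Capacity at High and Vanishing Rates, and Amortized Capacity of Tolerant Codes at All Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation between sender and receiver raises the identification capacity of a channel. The usual way to exploit it is to convert it first into common randomness (CR) or EPR pairs. In 2004, Winter asked for the identification capacity of a general bipartite state with negligible or rate-limited communication, and whether this conversion is optimal.

We consider a finite-dimensional state $\omega_{AB}$ with purifying system $R$ and a MIMO Gaussian channel of capacity $C>0$ under a per-codeword power constraint. The terminals may also have $Q\ge0$ transmitted qubits and $E\ge0$ EPR pairs per copy of the state. If $I(A;R)\le C+2Q$ and $H(A|B)<Q+E$, we prove that the capacity is $C+2Q+2E+I(A;B)$. An example with noisy Bell pairs shows that conversion is not optimal. For $E=0$ and vanishing communication rate, we determine the capacity of every state. Finally, we study tolerant codes, whose receiver also accepts nearly identical messages. For these codes, when EPR pairs are unlimited and charged at two units each, the capacity of every state at every communication rate is given by a quantum form of the Ahlswede–Csiszár formula.

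All three converses are strong. For ordinary codes outside the first two regimes we obtain only bounds in general.

## 1 Introduction

In the identification problem of Ahlswede and Dueck [1], the receiver only has to decide whether the message sent is the one he has in mind. The number of messages then grows doubly exponentially with the block length. Common randomness (CR) is valuable for this task: if some communication is possible, each shared random bit adds one unit to the rate [2].

This suggests a two-step design for terminals whose observations are only imperfectly correlated. They first generate CR and then use it for identification. Ezzine, Labidi, Deppe and Boche [4] develop this design for a finite source $P_{XY}$ and a multiple-input multiple-output (MIMO) Gaussian channel of capacity $C$. They show that the CR capacity is the Ahlswede–Csiszár expression [3]

$$\max\{I(U;X):\ U-X-Y,\ \ I(U;X)-I(U;Y)\le C\},\tag{1}$$

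and use it as a lower bound for identification.

The same design is available for quantum correlation. Winter [5] proved that an EPR pair is worth two units of identification rate. He also found the capacity of states that split exactly into CR and pure entanglement. For a general state he asked [5, Section 6, Question 1]:

- What is the capacity with negligible communication?
- What is it with communication at rate $C$?
- Is it optimal to distill entanglement and CR first?

We are not aware of later answers. The closest results concern quantum channels. Hayden and Winter [7] achieve the quantum mutual information for inputs of positive coherent information. Singh [8, 9] proves that the entanglement-assisted capacity is a strong converse bound. A shared state poses an additional difficulty. The user of a channel may prepare any input, whereas the holder of $A$ cannot change the joint state of the receiver's system $B$ and the purifying system $R$.

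In this work, the terminals share $n$ copies of a finite-dimensional state $\omega_{AB}$ and use a MIMO Gaussian channel $n$ times under a per-codeword power constraint. They may also have $nQ$ transmitted qubits and $nE$ EPR pairs. No secrecy is required. Put $k=C+2Q$. The contributions are as follows.

1. If $I(A;R)\le k$ and $H(A|B)<Q+E$, the identification capacity is $k+2E+I(A;B)$ (Theorem 1). For $Q=E=0$, this covers every state of positive coherent information once $C\ge I(A;R)$. The capacity can strictly exceed every rate obtained through distillation (Example 1).
2. For $E=0$ and $k\to0$, the capacity tends to the mutual information of the noiseless part of a single copy of $\omega$ (Theorem 2).
3. For tolerant codes, $k+2E+\Gamma(k)$ is a strong converse bound for all parameters, where $\Gamma$ is defined in (3). It is approached as $E\to\infty$, after subtracting $2E$ from both sides (Theorem 3).

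The first and third of Winter's questions are thus answered. The second is answered in the region of item 1, and for tolerant codes in the sense of item 3.

Several ingredients come from earlier work. The direct proof follows the random-subspace method of [6, 7]. The converse of Theorem 1 adapts the Gaussian-width method of [8, 9]. Theorem 2 is an analogue of the Gács–Körner theorem [10] and uses tensorization of maximal correlation, as in [11, 12]. The function $\Gamma$ is a form of the quantum information bottleneck [13]. Tolerant codes are related to the similarity queries of [14, 15].

The main new argument is the converse of Theorem 3. It shows that an acceptance probability responds jointly to the two messages in only a limited number of directions, and then couples the messages in all other directions. It borrows polynomial filters of small Schmidt rank from [16], change of measure from [17], and a Gaussian walk in adaptively chosen subspaces from [18].

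The paper is organized as follows. Section 2 gives the model and definitions. Section 3 treats ordinary codes and Section 4 treats tolerant codes. Section 5 concludes. Two auxiliary proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Quantum systems are finite-dimensional. Entropies and $\log$ are to base 2, and $h$ is the binary entropy. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a vector $v$, not necessarily normalized, $v_S$ is the marginal of $|v\rangle\langle v|$ on $S$. Identity tensor factors are often omitted.

### 2.2 A Shared State with One-Way Communication over a MIMO Gaussian Channel

Let $\omega_{ABR}$ be a purification of $\omega_{AB}$. Alice holds $A^n$ and Bob holds $B^n$. They also share a maximally entangled state of Schmidt rank $d=2^{\lfloor nE\rfloor}$ on $A_0B_0$. Write

$$\hat A=A^nA_0,\qquad \hat B=B^nB_0,\qquad S=\hat BR^n,$$

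and let $\Omega$ be the resulting pure state on $\hat AS$.

Alice sends a noiseless quantum system $M$ of dimension $m=2^{\lfloor nQ\rfloor}$. She also uses the channel

$$\mathbf Z_i=\mathbf H\mathbf t_i+\boldsymbol\xi_i,\qquad i=1,\dots,n.$$

Here $\mathbf H$ is fixed and the noise vectors are independent with law $\mathcal N_{\mathbb C}(0,N_0I)$. Every input sequence must satisfy $\sum_i\|\mathbf t_i\|^2\le nP$. Let $C>0$ be the transmission capacity [19], and put $k=C+2Q$.

An *encoder* is a quantum instrument on $\hat A$ with quantum output $M$ and an admissible input sequence as classical output. In particular, local randomness is allowed. A *test* is a measurable family of operators $0\le D(z)\le I$ on $M\hat B$, indexed by the channel output. We write $p(\Lambda,D)$ for the probability that test $D$ accepts under encoder $\Lambda$.

The converses use the channel only through the following lemma, proved in the appendix.

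**Lemma 1.** Let $C^+>C$. There are a probability measure $q$ on output sequences and functions $w_t$, $t\in\mathcal T$, with

$$|\mathcal T|\le2^{O(n\log n)},\qquad 0\le w_t\le2^{nC^+},\qquad \int w_t\,dq\le1,$$

such that the output law of every admissible input is within $o(1)$ of some $w_t\,dq$ in total variation, uniformly in the input.

In all converses we fix $C^+>C$ and put $k^+=C^++2Q$. At a cost of $o(1)$ in each acceptance probability, an encoder is then a family of completely positive maps $\Lambda_t:\hat A\to M$ with trace-preserving sum, and

$$p(\Lambda,D)=\int\sum_tw_t(z)\operatorname{tr}\big[D(z)(\Lambda_t\otimes\mathrm{id})(\Omega_{\hat A\hat B})\big]\,dq(z).\tag{2}$$

### 2.3 State-Assisted Identification

**Definition 1.** An $(n,N,\lambda_1,\lambda_2)$ *identification code* consists of pairs $(\Lambda_i,D_i)$, $i=1,\dots,N$, such that $p(\Lambda_i,D_i)\ge1-\lambda_1$ and $p(\Lambda_i,D_j)\le\lambda_2$ for $i\ne j$. Its rate is $\frac1n\log\log N$. As in [5], different tests need not be compatible.

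For $x,y\in\{\pm1\}^L$, let $c(x,y)=\langle x,y\rangle/L$.

**Definition 2.** An $(n,L,\lambda_1,\lambda_2)$ *tolerant code* consists of pairs $(\Lambda_x,D_x)$, $x\in\{\pm1\}^L$, such that

$$p(\Lambda_x,D_y)\ge1-\lambda_1\ \text{ if }c(x,y)\ge1-\tfrac1n,\qquad p(\Lambda_x,D_y)\le\lambda_2\ \text{ if }|c(x,y)|\le\tfrac1n.$$

Its rate is $\frac1n\log L$.

Thus Bob must accept strings that differ from his own in a fraction at most $1/(2n)$ of the positions. He must reject strings that are essentially uncorrelated with his own.

**Definition 3.** The capacities $C_{\rm ID}$ and $C_{\rm TID}$ are the suprema of the rates achievable with $\lambda_1,\lambda_2\to0$ by identification codes and tolerant codes, respectively. A number is a *strong converse bound* if it bounds the limit superior of the rate for all fixed $\lambda_1+\lambda_2<1$.

Random selection gives $\lfloor e^{L/(4n^2)}\rfloor$ strings with pairwise $|c|\le1/n$. Hence $C_{\rm TID}\le C_{\rm ID}$.

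For a quantum channel $A\to U$, information quantities refer to the state on $UBR$ obtained from $\omega$. Every extension of $\omega_{BR}$ arises in this way. Define

$$\Gamma(k)=\sup\{I(U;B):\ I(U;R|B)\le k\},\tag{3}$$

where $U$ has any finite dimension. Mixing channels with a flag shows that $\Gamma$ is concave, hence continuous for $k>0$. Since $I(U;R|B)=I(U;BR)-I(U;B)$, the constraint is that of (1), with $BR$ in the role of $X$.

### 2.4 Standard Tools

We use the following known facts.

- **Typicality [20].** For a state $\rho$ and $\delta>0$, the typical projector $\Pi$ commutes with $\rho^{\otimes n}$, has rank at most $2^{n(H(\rho)+\delta)}$, and satisfies $\Pi\rho^{\otimes n}\Pi\le2^{-n(H(\rho)-\delta)}I$. The weight outside $\Pi$ is exponentially small.
- **Uhlmann's theorem [20].** If the system complementary to $S$ is large enough, a vector $v$ lies within $\|v_S-\rho\|_1^{1/2}$ of a purification of the state $\rho$. Purifications are related by isometries on the complementary system.
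- **Continuity [23].** The function $H(V|V')$ has a modulus of continuity in trace norm that depends only on $\dim V$.
- **Dimension bound.** Every $X\ge0$ on $VV'$ satisfies
$$X\le(\dim V)\,I_V\otimes\operatorname{tr}_VX.\tag{4}$$
- **Gaussian vectors [21].** Let $g$ be standard Gaussian. An $\ell$-Lipschitz function of $g$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\ell^2)}$. If $v_1,\dots,v_N$ are $\epsilon$-separated, Sudakov's inequality gives $\epsilon\sqrt{\ln N}=O(\mathbb E\max_i\langle g,v_i\rangle)$.
- **Gaussian matrices [22].** If Hermitian matrices $G_j$ of size $\nu$ satisfy $\sum_jG_j^2\le vI$, then
$$\Pr\Big[\Big\|\sum_jg_jG_j\Big\|>u\Big]\le2\nu e^{-u^2/(2v)},\qquad \mathbb E\Big\|\sum_jg_jG_j\Big\|\le\sqrt{2v\ln(2\nu)}.\tag{5}$$

## 3 Identification Capacity

### 3.1 High-Rate Case

**Theorem 1.** For the model of Section 2.2:

(a) If a channel $A\to U$ satisfies $I(U;R|B)\le k$ and $H(U|B)<Q+E$, then
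$$C_{\rm ID}\ge C_{\rm TID}\ge k+2E+I(U;B).$$

(b) The number $k+2E+I(A;B)$ is a strong converse bound for identification codes.

In particular, if $I(A;R)\le C+2Q$ and $H(A|B)<Q+E$, then
$$C_{\rm ID}=C_{\rm TID}=C+2Q+2E+I(A;B).$$

The last assertion follows by taking $U=A$, because $I(A;R|B)=I(A;R)$ for a pure state.

#### Direct Proof

Replacing $U$ by an erasure flag with small probability makes the first hypothesis strict and changes the other quantities only slightly. We may therefore choose $C'\in(0,C)$, arbitrarily close to $C$, with $I(U;R|B)<C'+2Q$.

*Step 1: a reference state.* Start from $\Omega$ and do the following.

- Apply an isometric extension $A\to UF_0$ of the channel to each copy.
- Add a maximally entangled state on $M'M$.
- Add the normalized state proportional to $\sum_w|w\rangle_{W'}|w\rangle_W|w\rangle_{W''}$, where $w$ takes $2^{\lfloor nC'\rfloor}$ values.

Call the resulting pure state $\Phi$, and put

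$$J=U^nA_0M'W',\qquad F=F_0^nW'',\qquad Y=MW\hat B.$$

Adding to $F$ an ancilla in a fixed pure state makes it as large as Uhlmann's theorem requires. We have $\Phi_S=\Omega_S$.

Each marginal in the following table is a tensor power times a state with flat spectrum. It therefore has a typical projector, denoted by $\Pi$ with the same subscript.

| System | Entropy rate |
|---|---|
| $J$ | $h_J=H(U)+E+Q+C'$ |
| $Y$ | $h_Y=H(B)+E+Q+C'$ |
| $FR^n$ | $h_{FR}=H(UB)+C'$ |
| $S$ | $h_S=H(BR)+E$ |
| $JS$ | $h_{JS}=H(UBR)+Q+C'$ |

The two hypotheses give

$$s_0:=h_Y-h_{FR}=Q+E-H(U|B)>0,$$
$$s_1:=h_S-h_{JS}=s_0-\big(C'+2Q-I(U;R|B)\big)<s_0.$$

Choose $s$ and $0<\delta<C'/2$ with $\max\{0,s_1\}+2\delta<s<s_0-2\delta$. Put $r=\lceil2^{ns}\rceil$.

*Step 2: a random perturbation.* Let $X:J\to\mathbb C^r$ have independent $\mathcal N_{\mathbb C}(0,1/r)$ entries, so that $\mathbb EX^\dagger X=I$. Define

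$$v_X=X\Pi_J\Phi.$$

This vector is linear in $X$, and $\|v_X\|\le2^{-n(h_J-\delta)/2}\|X\|_2$. By Gaussian concentration, a 1-Lipschitz function of $v_X$ deviates from its mean by more than $1/n$ with probability at most

$$2\exp\big(-n^{-2}r\,2^{n(h_J-\delta)}\big).\tag{6}$$

We claim that the following 1-Lipschitz functions have mean $o(1)$:

1. the distance from $v_X$ to the set of purifications of $\Omega_S$;
2. $\|(I-\Pi_{FR})v_X\|$;
3. $\|Dv_X\|$, uniformly over fixed projectors $D$ on $Y$ of rank at most $r2^{n(h_{FR}+\delta)}$.

For the first function, let $\Phi'=\Pi_S\Pi_{JS}\Phi$. Then $\|\Phi'-\Phi\|=o(1)$ and $\mathbb E\|X\Phi'-v_X\|^2=o(1)$. The formula for Gaussian fourth moments gives

$$\mathbb E\|(X\Phi')_S-\Phi'_S\|_2^2=\tfrac1r\operatorname{tr}\big[(\Phi'_{JS})^2\big]\le\tfrac1r2^{-n(h_{JS}-\delta)}.$$

Both marginals are supported on $\Pi_S$. Their expected squared distance in trace norm is therefore at most $2^{n(s_1+2\delta-s)}=o(1)$. Uhlmann's theorem proves the claim.

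The second function has mean square at most $\|(I-\Pi_{FR})\Phi\|^2=o(1)$. The third has mean square at most

$$\operatorname{tr}D\Phi_Y\le o(1)+r2^{n(h_{FR}-h_Y+2\delta)}=o(1).$$

*Step 3: the code.* Let $L=\lfloor r2^{n(h_J-2\delta)}\rfloor$ and take independent copies $X_1,\dots,X_L$ of $X$. For $x\in\{\pm1\}^L$, put

$$X(x)=L^{-1/2}\sum_jx_jX_j,\qquad v_x=v_{X(x)}.$$

Let $D_y$ project onto the support of $(\Pi_{FR}v_y)_Y$. The system complementary to $Y$ is $\mathbb C^rFR^n$, so $D_y$ has rank at most $r2^{n(h_{FR}+\delta)}$. Moreover,

$$\|(I-D_y)v_y\|\le\|(I-\Pi_{FR})v_y\|.$$

For a pair $x,y$ with $c=c(x,y)$, write $X(x)=cX(y)+\sqrt{1-c^2}\,X'$, where $X'$ has the law of $X$ and is independent of $X(y)$. Apply (6) to the first two functions at $X(y)$, and to the third at $X'$ with $D=D_y$. A union bound over the $4^L$ pairs gives a realization in which all these values are uniformly $o(1)$. For this realization,

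$$\|D_yv_x\|^2=c(x,y)^2+o(1)\qquad\text{for all }x,y.$$

To send $x$, Alice applies an isometry to $\hat A$ that turns $\Omega$ into a purification of $\Omega_S$ within $o(1)$ of $v_x$. She sends $M$, measures $W$, and transmits the outcome with a Gaussian channel code of rate $C'$ and vanishing maximal error. Measuring $W$ does not change $(v_x)_Y$, because $F$ contains a copy of $W$.

To test $y$, Bob decodes $W$ and measures $D_y$. He accepts with probability $c(x,y)^2+o(1)$, so the code is tolerant with vanishing errors. Its rate tends to $s+h_J-2\delta$, which can be made arbitrarily close to

$$s_0+h_J=C'+2Q+2E+I(U;B).$$

Letting $C'\uparrow C$ proves (a). ∎

#### Converse Proof

We prove a more general statement, which is also needed in Section 3.2.

**Lemma 2.** For every state $\sigma_{AB}$ and $\delta>0$ there is $\gamma\in(0,\delta)$, depending only on $\sigma$ and $\delta$, with the following property. Let $\Theta_n$ be Hermitian operators on $A^nB^n$ with $\pm\Theta_n\le2^{n\gamma}\sigma^{\otimes n}$. Suppose that replacing $\omega_{AB}^{\otimes n}$ by $\Theta_n$ changes (2) by $o(1)$, uniformly over encoders and tests. Then

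$$k^++2E+I(A;B)_\sigma+7\delta$$

is a strong converse bound for identification codes.

*Proof.* Entropies and typical projectors in this proof refer to $\sigma$. Let $V=(\Pi_A\otimes\Pi_B)\Pi_{AB}$ and $\sigma'=V\sigma^{\otimes n}V^\dagger$. Then

$$\|\sigma'\|\le2^{-n(H(AB)-\delta)},\qquad\|\sigma'_{A^n}\|\le2^{-n(H(A)-\delta)}.$$

Write $\Theta_n=2^{n\gamma}\sqrt{\sigma^{\otimes n}}\,Z\sqrt{\sigma^{\otimes n}}$ with $Z$ Hermitian and $\|Z\|\le1$. It follows that

$$\|\Theta_n-V\Theta_nV^\dagger\|_1\le2^{n\gamma+1}\big\|(I-V)\sqrt{\sigma^{\otimes n}}\big\|_2,\qquad (V\Theta_nV^\dagger)^2\le2^{2n\gamma}\|\sigma'\|\,\sigma'.$$

The Hilbert–Schmidt norm here decays exponentially. Choose $\gamma$ so small that the first bound is $o(1)$.

Let $\Theta$ be the tensor product of $V\Theta_nV^\dagger$ with the state on $A_0B_0$. It is supported on $\mathbb C^a\otimes\mathbb C^b$, where $a\le d2^{n(H(A)+\delta)}$ and $b\le d2^{n(H(B)+\delta)}$. The preceding estimates give

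$$a^2b\,\|\operatorname{tr}_{\hat B}\Theta^2\|\le d^2\,2^{n(I(A;B)+7\delta)}.\tag{7}$$

For a code with $N$ messages, define

$$\rho_i(z)=\sum_tw_t(z)(\Lambda_{i,t}\otimes\mathrm{id})(\Theta).$$

Put $\epsilon=(1-\lambda_1-\lambda_2)/2$. For large $n$, the tests show that $\int\|\rho_i-\rho_j\|_1dq\ge\epsilon$ whenever $i\neq j$. Thus the $\rho_i$ are $\epsilon/\sqrt{mb}$-separated in the Hilbert norm $(\int\|\cdot\|_2^2\,dq)^{1/2}$.

Choose orthonormal Hermitian bases $(F'_\alpha)$ on $M$ and $(F_\beta)$ on $\mathbb C^b$. Write $\Theta=\sum_\beta\Theta_\beta\otimes F_\beta$. The inner product of a standard Gaussian vector with $\rho_i$ equals $\sum_t\operatorname{tr}(\chi_{i,t}G_t)$, where $\chi_{i,t}\ge0$ is the Choi matrix of $\Lambda_{i,t}$ on $\mathbb C^a$ and

$$G_t=\sum_{\alpha,\beta}g_{t\alpha\beta}\,F'_\alpha\otimes\Theta_\beta^{\mathsf T}.$$

The coefficients are jointly Gaussian. For fixed $t$ they are independent, with variance $\int w_t^2dq\le2^{nC^+}$. Since $\sum_\alpha(F'_\alpha)^2=mI$ and $\sum_\beta\Theta_\beta^2=\operatorname{tr}_{\hat B}\Theta^2$,

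$$\|\mathbb EG_t^2\|\le m2^{nC^+}\|\operatorname{tr}_{\hat B}\Theta^2\|.$$

Also $\sum_t\operatorname{tr}\chi_{i,t}=a$, so each inner product is at most $a\max_t\|G_t\|$. Apply (5) to $\bigoplus_tG_t$, and then Sudakov's inequality:

$$\ln N=O\Big(\epsilon^{-2}m^22^{nC^+}a^2b\,\|\operatorname{tr}_{\hat B}\Theta^2\|\ln(2ma|\mathcal T|)\Big).$$

The last logarithm is $O(n\log n)$, so (7) proves the lemma. ∎

Part (b) follows by taking $\sigma=\omega_{AB}$ and $\Theta_n=\omega_{AB}^{\otimes n}$, and letting $\delta\downarrow0$ and $C^+\downarrow C$. This completes the proof of Theorem 1. ∎

**Example 1 (distillation is not optimal).** Let $\omega$ be a Bell pair in which each of the three Pauli errors occurs with probability $\mu/3$. Let $Q=E=0$ and $s_\mu=h(\mu)+\mu\log3$. Then $I(A;R)=s_\mu$ and $H(A|B)=s_\mu-1$. If $s_\mu<1$ and $C\ge s_\mu$, Theorem 1 gives

$$C_{\rm ID}=C+2-h(\mu)-\mu\log3.$$

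Now suppose the same resources are used to produce uniform CR at rate $r_c$ and EPR pairs at rate $r_e$, with vanishing error. The constructions of [5] then give identification rate $r_c+2r_e$. The relative-entropy bound on distillation [25] gives $r_e\le1-h(\mu)$.

Measuring the pairs yields CR $K$ of total rate $r_c+r_e$. By Fano's inequality,

$$n(r_c+r_e)\le I(K;B^n\mathbf Z^n)+o(n)\le I(K;B^n)+nC+o(n).$$

Conditioned on Alice's value $K$, the system $B^n$ is an output of $n$ depolarizing channels. By additivity of their minimum output entropy [26], $H(B^n|K)\ge nh(2\mu/3)$. Therefore

$$r_c+2r_e\le C+2-h(\mu)-h(2\mu/3).$$

For $\mu=0.1$ and every $C\ge0.63$, this is below the capacity by more than $0.19$.

### 3.2 Vanishing-Rate Case

Call a state *noiseless* if it has the form $\sum_jp_j|jj\rangle\langle jj|\otimes\Psi_j$, where both terminals hold $j$ and each $\Psi_j$ is pure. If $\rho_j$ is a marginal of $\Psi_j$, its mutual information is

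$$H(p)+2\sum_jp_jH(\rho_j).$$

Let $I_0(\omega)$ be the supremum of this quantity over noiseless states obtainable from *one* copy of $\omega$ by local channels, without communication.

**Theorem 2.** Let $E=0$. For every state $\omega$ and every $C>0$, we have $C_{\rm ID}\ge I_0(\omega)$. For every $\epsilon>0$ there is $k_0>0$, depending only on $\omega$ and $\epsilon$, such that $I_0(\omega)+\epsilon$ is a strong converse bound whenever $C+2Q<k_0$. Hence

$$\lim_{C+2Q\downarrow0}C_{\rm ID}=I_0(\omega).$$

#### Direct Proof

The terminals convert each copy into a noiseless state. If all $\Psi_j$ are product states, they have CR of rate $H(p)$, and [2] applies.

Otherwise, apply Theorem 1(a) to the noiseless state, with the channel $A\to U$ that dephases $j$. Then

$$H(U|B)=H(U|BR)=-\sum_jp_jH(\rho_j)<0.$$

Thus $I(U;R|B)=0$, and both hypotheses hold. With negligible *quantum* communication, this direction is already in [5]. ∎

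#### Converse Proof

*Step 1: the noiseless part.* Restrict $A$ and $B$ to the supports of their marginals. Put $\rho_A=\omega_A$ and $\rho_B=\omega_B^{\mathsf T}$. On each side, use the inner product $\operatorname{tr}(X^\dagger\sqrt\rho\,X'\sqrt\rho)$. Its norm is at most the operator norm. Define maps $\alpha$ and $\beta$ by

$$\operatorname{tr}\omega(X\otimes Y^{\mathsf T})=\operatorname{tr}\big(\sqrt{\rho_B}\,\alpha(X)\sqrt{\rho_B}\,Y\big)=\operatorname{tr}\big(\sqrt{\rho_A}\,X\sqrt{\rho_A}\,\beta(Y)\big).\tag{8}$$

They are unital, completely positive, state-preserving and mutually adjoint. Hence $\beta\alpha$ is self-adjoint with spectrum in $[0,1]$. Choose $\theta\in(0,1)$ so that each singular value of $\alpha$ either equals 1 or is at most $\theta$.

We use the structure theorem for a unital completely positive map with a faithful invariant state (see [24, Appendix]). Its fixed points form an algebra $\bigoplus_j\mathcal L(A_j)\otimes I_{A'_j}$, and the invariant state has the form $\bigoplus_jp_j\rho_j\otimes\rho'_j$. The averaged powers of the map converge to the state-preserving conditional expectation onto this algebra.

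Let $\mathcal A$ and $\mathcal B$ be the fixed-point algebras of $\beta\alpha$ and $\alpha\beta$. Their conditional expectations $\mathcal E_A$ and $\mathcal E_B$ are the orthogonal projections onto them. The maps $\alpha$ and $\beta$ restrict to mutually inverse unital completely positive maps between $\mathcal A$ and $\mathcal B$. These restrictions are therefore state-preserving $*$-isomorphisms.

Identify the blocks through $\alpha$. For $X\in\mathcal A$ and $Y\in\mathcal B$, (8) becomes

$$\operatorname{tr}\omega(X\otimes Y^{\mathsf T})=\sum_jp_j\operatorname{tr}\big(\sqrt{\rho_j}X_j\sqrt{\rho_j}Y_j\big).$$

Thus measuring $j$ and discarding the primed factors produces a noiseless state $\tau$, in which $\Psi_j$ purifies $\rho_j$.

Define a state $\sigma$ by

$$\operatorname{tr}\sigma(X\otimes Y^{\mathsf T})=\operatorname{tr}\omega\big(\mathcal E_A(X)\otimes\mathcal E_B(Y)^{\mathsf T}\big).$$

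It is obtained locally from $\tau$, so $I(A;B)_\sigma\le I(A;B)_\tau\le I_0(\omega)$. Because the primed states have full rank, the identity lies in the span of the Kraus operators of each conditional expectation. Hence $\operatorname{supp}\omega\subseteq\operatorname{supp}\sigma$, and $\omega\le K\sigma$ for some $K\ge1$.

*Step 2: truncation.* Let $\Delta=\omega-\sigma$. For $0<\eta<1/2$, put

$$\Theta_n=\sum_{\mathcal I\subseteq\{1,\dots,n\},\ |\mathcal I|\le\eta n}\Delta^{\otimes\mathcal I}\otimes\sigma^{\otimes\mathcal I^c}.$$

Since $\pm\Delta\le K\sigma$,

$$\pm\Theta_n\le2^{n(h(\eta)+\eta\log K)}\sigma^{\otimes n}.$$

Under (8), $\sigma$ corresponds to $\alpha\mathcal E_A$ and $\Delta$ to $\alpha(\mathrm{id}-\mathcal E_A)$. These maps have orthogonal supports and orthogonal ranges. Their norms are at most $1$ and $\theta$. Hence $\omega^{\otimes n}-\Theta_n$ corresponds to an orthogonal direct sum of maps of norm at most $\theta^{\eta n}$. In particular,

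$$\big|\operatorname{tr}(\omega^{\otimes n}-\Theta_n)(X\otimes Y)\big|\le\theta^{\eta n}\|X\|\|Y\|.$$

For each $z$, the adjoint map $\sum_tw_t(z)\Lambda_t^*$ has norm at most $2^{nC^+}$. Expand $D(z)$ in the $m^2$ matrix units of $M$. This shows that replacing $\omega^{\otimes n}$ by $\Theta_n$ changes (2) by at most $2^{nk^+}\theta^{\eta n}$.

Given $\delta>0$, take $\gamma$ from Lemma 2 and choose $\eta$ with $h(\eta)+\eta\log K\le\gamma$. Suppose that $k<k_0:=\min\{\delta,\eta\log(1/\theta)\}$, and choose $C^+$ with $k^+<k_0$. Lemma 2 then gives the strong converse bound $I_0(\omega)+8\delta$. ∎

**Remark 1.** The two directions together show that $\tau$ attains $I_0(\omega)$. The limit can therefore be read off from the eigenvalue-one space of $\beta\alpha$. In Example 1 with $\mu>0$, this space contains only multiples of the identity. The limit is then zero, although the pairs are distillable.

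## 4 Tolerant Identification at All Rates

**Theorem 3.** For every state $\omega$, every $C>0$ and all $Q,E\ge0$, the number $k+2E+\Gamma(k)$ is a strong converse bound for tolerant codes. Moreover,

$$\lim_{E\to\infty}\big(C_{\rm TID}-2E\big)=k+\sup\{I(U;B):\ I(U;BR)-I(U;B)\le k\}.$$

The equality $C_{\rm TID}=k+2E+\Gamma(k)$ holds at a given finite $E$ whenever the supremum can be approached with $H(U|B)<Q+E$.

#### Direct Proof

Every $U$ admissible in (3) satisfies the hypotheses of Theorem 1(a) as soon as $E>H(U|B)-Q$. This gives both lower bounds. ∎

#### Converse Proof

The first lemma is a strong converse for agreement on a quantum variable. It is proved in the appendix.

**Lemma 3.** Fix $k,\delta,c>0$. For all sufficiently large $n$, the following holds for every system $U$ and every $d\ge1$. Let $\Phi\ge0$ act on $UB^nR^n$, and let $0\le T\le I$ act on $UB^n$. Suppose that

1. $\Phi_{B^nR^n}\le\omega_{BR}^{\otimes n}$;
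2. $\Phi\le d^{-1}I_U\otimes\omega_{BR}^{\otimes n}$;
3. $\|\Phi_U\|\le d^{-1}2^{-n(k+\Gamma(k)+\delta)}$;
4. $\operatorname{tr}_UT\le d\,2^{nk}I$.

Then $\operatorname{tr}\Phi T\le n^{-c}$.

The next lemma bounds the number of directions in which an encoder and a test can respond jointly to their inputs.

**Lemma 4.** Fix $\delta>0$ and let $r=\lceil d^22^{n(k^++\Gamma(k^+)+2\delta)}\rceil$. For all sufficiently large $n$, the following holds for every $L$ and all measurable families of encoders $\Lambda(g)$ and tests $D(g')$ indexed by $\mathbb R^L$. Let $g,g'$ be independent standard Gaussian vectors, and put

$$\Upsilon_{jl}=\mathbb E\big[g_jg'_l\,p(\Lambda(g),D(g'))\big].$$

Then the singular values $s_1\ge s_2\ge\cdots$ of $\Upsilon$ satisfy $\sum_{j>r}s_j\le n^{-7}$.

*Proof.* Rotating $g$ and $g'$ separately, we may assume that $\Upsilon=\operatorname{diag}(s_1,s_2,\dots)$.

*Step 1: Bob's operators.* Put

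$$G_l(z)=\mathbb E[g'_lD(g')(z)],\qquad\bar G_l=\bigoplus_t\int w_tG_l\,dq.$$

Both families are first-order Gaussian coefficients of operators between $0$ and $I$. Bessel's inequality gives

$$\sum_lG_l(z)^2\le I,\qquad\sum_l\bar G_l^2\le I.\tag{9}$$

Let $\tau(g)=\bigoplus_t(\Lambda_t(g)\otimes\mathrm{id}_S)(\Omega)$. This is a state on $\mathbb C^{\mathcal T}\otimes M\otimes S$, a space of dimension at most $e^{n^2}$ for large $n$. We have $\Upsilon_{jl}=\mathbb E[g_j\operatorname{tr}\bar G_l\tau(g)]$. Since Alice does not act on $S$,

$$\tau(g)_S=\Omega_S=d^{-1}I_{B_0}\otimes\omega_{BR}^{\otimes n}\qquad\text{for every }g.\tag{10}$$

*Step 2: a small increment on Alice's side.* Let $\nu=n^{22}$, and write $g=\nu^{-1/2}\sum_{i=1}^\nu g^{(i)}$ with independent standard Gaussian vectors $g^{(i)}$. Put $\tau_i=\mathbb E[\tau(g)\mid g^{(1)},\dots,g^{(i)}]$. Measured in nats,

$$\sum_i\mathbb ED(\tau_i\|\tau_{i-1})=H(\tau_0)-\mathbb EH(\tau_\nu)\le n^2,$$

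where $D(\cdot\|\cdot)$ is the relative entropy. Also $\|\sqrt\rho-\sqrt\sigma\|_2^2\le D(\rho\|\sigma)$ in these units. Hence, for some $i$, the standard purifications $\psi$ of $\tau_{i-1}$ and $\psi'$ of $\tau_i$ satisfy

$$\mathbb E\|\Delta\|^2\le n^{-20},\qquad\Delta=\psi'-\psi.$$

Write $\xi=g^{(i)}$, and let $\mathbb E_\xi$ average over $\xi$ only. Put $\varphi_j=\mathbb E_\xi[\xi_j\psi']$. The vector $\psi$ does not depend on $\xi$, and $\mathbb E[\xi\mid g]=g/\sqrt\nu$. Therefore

$$\Upsilon_{jl}=n^{11}\Big(2\operatorname{Re}\mathbb E\langle\psi|\bar G_l|\varphi_j\rangle+\mathbb E\big[\xi_j\langle\Delta|\bar G_l|\Delta\rangle\big]\Big).\tag{11}$$

*Step 3: an auxiliary system.* Let $J=\mathbb C^L$, and define

$$\varphi=\sum_j|j\rangle\otimes\varphi_j=\mathbb E_\xi[\xi\otimes\psi'],\qquad\Psi=\mathbb E|\varphi\rangle\langle\varphi|.$$

Bessel's and Jensen's inequalities give, respectively,

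$$\sum_j|\varphi_j\rangle\langle\varphi_j|\le\mathbb E_\xi|\psi'\rangle\langle\psi'|,\qquad|\varphi\rangle\langle\varphi|\le\mathbb E_\xi\big[|\xi\rangle\langle\xi|\otimes|\psi'\rangle\langle\psi'|\big].$$

By (10), $\psi'_S=\Omega_S$ for every $\xi$. Taking marginals, we obtain

$$\Psi_S\le\Omega_S,\qquad\Psi_{JS}\le I_J\otimes\Omega_S.\tag{12}$$

The entrywise real part $\operatorname{Re}\Psi_J$ is positive semidefinite and has trace at most 1. Let $\mathsf P$ be its spectral projector for eigenvalues at most $1/r$. This real projector has codimension at most $r$, so

$$\sum_{j>r}s_j\le\operatorname{tr}\mathsf P\Upsilon.\tag{13}$$

Put $U=JB_0$ and $\Phi=\mathsf P\Psi_{JS}\mathsf P$. Conditions 1 and 2 of Lemma 3 follow from (12). Since $\Psi_J\le2\operatorname{Re}\Psi_J$, we have $\|\Phi_J\|\le2/r$. By (4), $\|\Phi_U\|\le2d/r$. This gives condition 3, with $k^+$ in place of $k$, for large $n$.

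*Step 4: removing the communication.* Put $V(z)=\sum_l|l\rangle\otimes G_l(z)$ and $V_t=\int w_tV\,dq$. By (9), $\|V(z)\|\le1$ and $\operatorname{tr}_JV(z)V(z)^\dagger\le I$. Define an operator on $UB^n$ by

$$W=m2^{nC^+}\operatorname{tr}_M\int VV^\dagger dq.$$

Then $\operatorname{tr}_UW\le d\,2^{nk^+}I$. Jensen's inequality, Lemma 1 and (4) give $V_tV_t^\dagger\le I_M\otimes W$. We also have $V_tV_t^\dagger\le I$.

Let $T=W(I+W)^{-1}$. Since $x\mapsto x/(1+x)$ is operator monotone,

$$V_tV_t^\dagger\le2V_tV_t^\dagger(I+V_tV_t^\dagger)^{-1}\le2I_M\otimes T.$$

As $T\le W$, condition 4 holds. The Cauchy–Schwarz inequality and Lemma 3 with $c=40$ now yield

$$\Big|\sum_{j,l}\mathsf P_{lj}\,\mathbb E\langle\psi|\bar G_l|\varphi_j\rangle\Big|^2\le\mathbb E\Big\|\Big(\bigoplus_tV_t^\dagger\Big)\mathsf P\varphi\Big\|^2\le2\operatorname{tr}\Phi T\le2n^{-40}.$$

*Step 5: the remainder.* Let $Z=\sum_l(\mathsf P\xi)_l\bar G_l$. By (5) and (9), $\Pr[\|Z\|>u]\le2e^{n^2-u^2/2}$. Splitting at $u=2n$ and using $\|\Delta\|\le2$ gives

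$$|\mathbb E\langle\Delta|Z|\Delta\rangle|\le2n^{-19}+O(ne^{-n^2}).$$

Substituting the last two estimates into (11) gives $\operatorname{tr}\mathsf P\Upsilon=O(n^{-8})$. With (13), this proves the lemma. ∎

We now complete the converse. Suppose that, for some fixed $\lambda_1+\lambda_2<1$ and infinitely many $n$, there is a tolerant code with

$$L\ge2^{n(k^++2E+\Gamma(k^+)+3\delta)}.$$

With $r$ as in Lemma 4, the ratio $r/L$ is exponentially small. For $x,y\in\mathbb R^L$ and $0\le t<1$, define

$$f(x,y)=p(\Lambda_{\operatorname{sgn}x},D_{\operatorname{sgn}y}),\qquad u(t,x,y)=\mathbb Ef\big(x+\sqrt{1-t}\,g,\ y+\sqrt{1-t}\,g'\big).$$

Two independent uniform strings have $|c|\le1/n$ with probability $1-o(1)$. Hence

$$u(0,0,0)\le\lambda_2+o(1).\tag{14}$$

Let $t_*=1-n^{-6}$. For $t\le t_*$, the function $u$ has bounded derivatives of every order and satisfies $\partial_tu+\frac12(\Delta_x+\Delta_y)u=0$. Its mixed Hessian $\nabla_x\nabla_yu$ is $(1-t)^{-1}$ times a matrix of the kind in Lemma 4. Removing its $r$ leading right singular directions gives a projector $\mathsf P(t,x,y)$, chosen measurably, such that

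$$\operatorname{rank}(I-\mathsf P)\le r,\qquad|\operatorname{tr}(\mathsf P\,\nabla_x\nabla_yu)|\le1/n.\tag{15}$$

Let $b$ and $b'$ be independent Brownian motions in $\mathbb R^L$. Starting from zero, put

$$dx=db,\qquad dy=\mathsf P\,db+(I-\mathsf P)\,db'.$$

Up to time $t_*$, update $\mathsf P$ according to (15) on a finite time grid, and keep it constant between grid points. After $t_*$, put $\mathsf P=0$.

Both $x$ and $y$ are standard Brownian motions, and their cross-variation is $\mathsf P\,dt$. Itô's formula gives

$$\mathbb Ef(x_1,y_1)=\mathbb Eu(t_*,x_{t_*},y_{t_*})=u(0,0,0)+\mathbb E\int_0^{t_*}\operatorname{tr}(\mathsf P\,\nabla_x\nabla_yu)\,dt.$$

The mixed Hessian is Lipschitz for $t\le t_*$. For a sufficiently fine grid, the last term is therefore at most $2/n$. By (14),

$$\mathbb Ef(x_1,y_1)\le\lambda_2+o(1).\tag{16}$$

On the other hand, $\mathbb E\|x_1-y_1\|^2\le2r+2Ln^{-6}\le3Ln^{-6}$. The signs can differ in a coordinate only if $x_1$ has magnitude at most $n^{-2}$ there, or $x_1-y_1$ has magnitude at least $n^{-2}$ there. The expected fraction of differing signs is thus at most $4n^{-2}$.

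By Markov's inequality, $c(\operatorname{sgn}x_1,\operatorname{sgn}y_1)\ge1-1/n$ with probability at least $1-8/n$. Tolerance gives

$$\mathbb Ef(x_1,y_1)\ge1-\lambda_1-o(1),$$

which contradicts (16). Letting $\delta\downarrow0$ and $C^+\downarrow C$ completes the proof of Theorem 3. ∎

**Example 2 (no extra entanglement needed).** Let Bob's half of a Bell pair be erased with probability $\mu\in(0,1/2)$, and let $Q=E=0$. For every $U$, we have $I(U;B)=(1-\mu)I(U;BR)$ and $I(U;BR)\le2$. Hence

$$\Gamma(C)\le(1-\mu)\min\{C/\mu,2\}.$$

For achievability, group copies and channel uses into blocks of length $\ell$. Let $U$ consist of $j\ge1$ of Alice's $\ell$ qubits. Then

$$I(U;R^\ell|B^\ell)=2\mu j,\qquad H(U|B^\ell)=-(1-2\mu)j<0,\qquad I(U;B^\ell)=2(1-\mu)j.$$

Apply Theorem 1(a) with $j/\ell$ approaching $\min\{C/(2\mu),1\}$ from below. Together with Theorem 3, this gives

$$C_{\rm TID}=\min\{C/\mu,\ C+2(1-\mu)\}\qquad\text{for every }C>0.$$

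For $C\ge2\mu$, this is also $C_{\rm ID}$ by Theorem 1.

## 5 Conclusions

We studied identification over a MIMO Gaussian channel assisted by a finite-dimensional bipartite state. With vanishing communication and no further entanglement, the state is worth the mutual information of its noiseless part. When $I(A;R)\le C+2Q$ and $H(A|B)<Q+E$, it is worth its full mutual information. This value can exceed what is obtained by first generating CR and EPR pairs. For tolerant codes with amortized entanglement, a quantum Ahlswede–Csiszár formula gives the whole trade-off.

Two questions remain. We have not shown that the bound of Theorem 3 holds for ordinary identification codes; its proof uses tolerance only in the final coupling argument. We have also not determined the capacity in general when the condition $H(U|B)<Q+E$ excludes the best auxiliary systems.

## Appendix

### A.1 Proof of Lemma 1

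Let $\mathbf S$ be an optimal input covariance. Put $\boldsymbol\Sigma=N_0I+\mathbf H\mathbf S\mathbf H^\dagger$ and $\mathbf K=\mathbf H^\dagger\boldsymbol\Sigma^{-1}\mathbf H$. First-order optimality gives $\operatorname{tr}\mathbf K\mathbf S=P\|\mathbf K\|$. Let $q=\mathcal N_{\mathbb C}(0,\boldsymbol\Sigma)^{\otimes n}$.

For an admissible input, the logarithm of the output density with respect to $q$ has mean

$$nC+(\log e)\sum_i\big(\mathbf t_i^\dagger\mathbf K\mathbf t_i-\operatorname{tr}\mathbf K\mathbf S\big)\le nC.$$

It is a sum of independent quadratic polynomials in the noise, with total variance $O(n+\sum_i\|\mathbf t_i\|^2)=O(n)$. By Chebyshev's inequality, it exceeds $nC^+$ with probability $O(1/n)$.

Let $\mathcal T$ be a $(1/n)$-net of the admissible ball, of size $2^{O(n\log n)}$. Inputs at distance at most $1/n$ have output laws at total variation distance $O(1/n)$. For $t\in\mathcal T$, let $w_t$ be the output density, set to zero wherever it exceeds $2^{nC^+}$. ∎

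### A.2 Proof of Lemma 3

Suppose that $\operatorname{tr}\Phi T>\kappa:=n^{-c}$ for infinitely many $n$. Let $\phi$ purify $\Phi$ on an additional system $F$. By condition 1, $\|\phi\|\le1$. Fix $0<\epsilon<1/4$. Below, $\epsilon_1,\epsilon_2$ denote quantities that depend only on $\epsilon$ and $\omega$ and tend to zero with $\epsilon$.

*Step 1: a component of low rank.* By condition 1, the $\epsilon$-typical projectors $\Pi_B$ and $\Pi_{BR}$ change $\phi$ by exponentially small amounts. Let $\Pi$ be the spectral projector of $\Pi_BT\Pi_B$ for eigenvalues at least $\kappa/2$. Using condition 4, for large $n$ we get

$$\|\Pi\phi\|^2\ge\kappa/3,\qquad\operatorname{rank}\Pi\le\tfrac2\kappa\,d\,2^{n(k+H(B)+\epsilon)}.$$

*Step 2: restoring the source statistics.* Let $(O_a)$ be an orthonormal Hermitian basis on $BR$, and let $O_a^{(i)}$ act on the $i$-th copy. Put

$$K=\frac1{4(\dim BR)^2}\sum_a\Big(\frac1n\sum_iO_a^{(i)}-\operatorname{tr}\omega O_a\Big)^2.$$

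Then $0\le K\le I$. If a state $\sigma$ has average one-copy marginal $\bar\sigma_{BR}$, then

$$\|\bar\sigma_{BR}-\omega_{BR}\|_2^2\le4(\dim BR)^2\operatorname{tr}\sigma K.\tag{17}$$

Expand $\operatorname{tr}\omega^{\otimes n}K^j$ in centered one-copy operators. A term vanishes if some copy occurs exactly once. For $j\le n$, at most $\binom njj^{2j}\le(enj)^j$ sequences of copy indices remain. Thus

$$\operatorname{tr}\omega^{\otimes n}K^j\le(ej/n)^j.$$

Taking $j=\lfloor\epsilon n/e^2\rfloor$ shows that the spectral subspace $K>\epsilon$ has exponentially small weight under $\omega^{\otimes n}$.

Let $\ell=\lfloor\epsilon n\rfloor$ and $\zeta(x)=\Pr[\mathrm{Bin}(\ell,x)\le2\epsilon\ell]$. This polynomial has degree at most $\ell$ and maps $[0,1]$ into itself. By Hoeffding's inequality, it is exponentially close to 1 on $[0,\epsilon]$ and to 0 on $[3\epsilon,1]$. By condition 1, $\|\zeta(K)\phi-\phi\|$ is exponentially small. Hence $\chi=\zeta(K)\Pi\phi$ satisfies

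$$\|\chi\|\le1,\qquad|\langle\phi|\chi\rangle|\ge\kappa/4.$$

Each term of $\zeta(K)$ acts on at most $2\ell$ copies. The operator is therefore a sum of at most $\binom n{2\ell}(\dim B)^{4\ell}$ product operators across $B^n:R^n$. Consequently, $\chi$ has Schmidt rank at most $\frac2\kappa d\,2^{n(k+H(B)+\epsilon_1)}$ across $UB^n:R^nF$.

*Step 3: removing large eigenvalues.* Put

$$\mu_U=d^{-1}2^{-n(k+\Gamma(k)+\delta)},\qquad\mu_F=d^{-1}2^{-n(H(BR)-\epsilon)}.$$

Conditions 3 and 2 give $\|\phi_U\|\le\mu_U$ and $\|(\Pi_{BR}\phi)_F\|\le\mu_F$.

Let $P_U$ project onto the eigenvalues of $\chi_U$ that are at most $\kappa^{-4}\mu_U$. Its complement has rank at most $\kappa^4/\mu_U$, so $\|(I-P_U)\phi\|\le\kappa^2$. Define $P_F$ in the same way from $\chi_F$ and $\mu_F$. Then $\|(I-P_F)\phi\|\le2\kappa^2$ for large $n$.

It follows that $|\langle\phi|P_UP_F|\chi\rangle|\ge\kappa/5$, and hence $\|P_UP_F\chi\|\ge\kappa/5$. Let $\sigma$ be the pure state obtained by normalizing $P_UP_F\chi$. The two projectors do not increase the Schmidt rank, so

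$$\begin{aligned}
H(U)_\sigma&\ge\log d+n(k+\Gamma(k)+\delta)-O(\log n),\\
H(UB^nR^n)_\sigma=H(F)_\sigma&\ge\log d+n(H(BR)_\omega-\epsilon)-O(\log n),\\
H(UB^n)_\sigma&\le\log d+n(k+H(B)_\omega+\epsilon_1)+O(\log n).
\end{aligned}$$

They also commute with $K$. Hence $\operatorname{tr}\sigma K\le3\epsilon+o(1)$.

*Step 4: reduction to one copy.* Choose $i$ uniformly from $\{1,\dots,n\}$. Let $V$ consist of $i$, $U$ and all $B_j$ with $j\ne i$. Regard $VB_iR_i$ as a state on $VBR$. By the chain rule and strong subadditivity,

$$H(B|V)\le\tfrac1nH(B^n|U)_\sigma\le H(B)_\omega-\Gamma(k)-\delta+\epsilon_1+o(1),$$
$$H(R|VB)\ge\tfrac1nH(R^n|UB^n)_\sigma\ge H(R|B)_\omega-k-\epsilon-\epsilon_1-o(1).$$

By (17), the marginal on $BR$ is within $O(\sqrt\epsilon)$ of $\omega_{BR}$. Uhlmann's theorem gives an extension of $\omega_{BR}$ within $O(\epsilon^{1/4})$ of this state. The continuity bounds for the two conditional entropies do not depend on $\dim V$. For large $n$, the extension therefore satisfies

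$$I(V;B)\ge\Gamma(k)+\delta-\epsilon_2,\qquad I(V;R|B)\le k+\epsilon_2.$$

Thus $\Gamma(k+\epsilon_2)\ge\Gamma(k)+\delta-\epsilon_2$. As $\epsilon\downarrow0$, this contradicts the continuity of $\Gamma$ at $k>0$. ∎
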